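# Recovering interfaces of finite perimeter in optical tomography from a determinant of the boundary data, for almost every contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of the interfaces of the diffusion coefficient in diffuse optical tomography, in dimension $d\ge3$, from the exact and complete Dirichlet-to-Neumann map. The diffusion coefficient is bounded, bounded away from zero and of bounded variation, as in level set regularization. The absorption is unknown, bounded and nonnegative.

From the data we form a Fredholm determinant depending on a spatial frequency $\tau$. We prove that it decays at least like $\exp(-S\tau^{d-1})$, up to a lower order term in the exponent, where $S$ is an explicit integral over the jump set. Consequently, a coefficient with jumps never has the data of a medium with $C^2$ diffusion.

We also prove that this rate is attained along a sequence of frequencies for almost every contrast. This yields one reconstruction procedure which recovers every inclusion of finite perimeter, for all contrasts outside a set of Hausdorff dimension zero. The exceptional set may depend on the inclusion and on the absorption. Uniqueness for every contrast is not proved.

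**Keywords:** diffuse optical tomography, Calderón problem, sets of finite perimeter, level set approach, Fredholm determinants

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. In *diffuse optical tomography* (DOT) the photon density $u$ satisfies

$$-\nabla\cdot(a\nabla u)+cu=0\quad\text{in }\Omega, \tag{1}$$

where $a$ is the diffusion and $c$ the absorption coefficient. The data are the Dirichlet-to-Neumann map $\Lambda_{a,c}:u|_{\partial\Omega}\mapsto a\partial_\nu u$. The case $c=0$ is Calderón's problem.

The *piecewise constant level set* (PCLS) method of [1, 10] represents a two-valued coefficient by a function $\phi\in BV(\Omega)$ with $\phi(\phi-1)=0$. After normalizing the background value, its admissible diffusion coefficients are

$$a=1+(k-1)\chi_E,\qquad E\subset\Omega\ \text{ a set of finite perimeter}. \tag{2}$$

The convergence theorems in [1] produce *some* admissible solution of the inverse problem. They lead to the question of whether the data identify the interface at all in the class (2), in particular when $c$ is unknown. For $d\ge3$ we give a constructive answer, valid for every $E$, every $c$ and almost every contrast $k$.

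### 1.1. Review on uniqueness results

For $d\geq 3$, smooth conductivities are determined by the data [20, 25]. A smooth pair $(a,c)$ is not, because a change of $a$ can be compensated by a change of $c$ [3].

Discontinuous conductivities were identified in [11, 16, 19]; see [13] for recent developments. Harrach [15] proved uniqueness in DOT for piecewise constant $a$ and piecewise analytic $c$. These arguments advance from the boundary through regular pieces by unique continuation. A set of finite perimeter need not have such pieces. For instance, it can be a dense union of balls with $\sum r_j^{d-1}<\infty$.

In the plane, bounded measurable conductivities are determined by the data [4]. In three dimensions they are not [21]. For $d\ge3$, uniqueness holds in $W^{1,2}$ and in $C^{0,1/2}$, and it fails in $W^{1,p}$ for $p<2$, hence in $BV$ (see [7, 8] and the companion paper quoted there). The two positive results exclude jumps. To our knowledge, no identification theorem for general sets of finite perimeter is available for $d\ge3$.

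### 1.2. Remarks on the tools

- Our determinant is built on Faddeev's Green function [12], which underlies the reconstruction method of [20]. The relation between determinants and transmission coefficients goes back to [17].
- We change the gauge using a mollified coefficient. Mollification is a familiar device for rough conductivities [6]. The same gauge, together with trace class estimates, is used in [7].
- Computing a surface term through traces of polynomials follows the theory of Szegő-type asymptotics [26]. Splitting the Green function with a heat kernel is Ewald's device.
- Subharmonicity has been used to turn upper bounds for determinants into generic lower bounds in the study of resonances [9] and of non-selfadjoint operators [14].
- Inversion in a sphere, that is, the use of logarithmic weights, appears in [18]. The injectivity of exterior Riesz potentials is due to Riesz [23].

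### 1.3. Main contributions of this article

Throughout, $d\ge3$, the data are exact and complete, and $c\ge0$ is bounded. In section 2 we compute from $\Lambda_{a,c}$ a determinant $D(\tau,\theta)$, for $\tau>0$ and $\theta\in\mathbb S^{d-1}$.

- **An area formula.** Let $a$ be as in (2) and fix $\theta$. For all $k>0$ outside a set of Hausdorff dimension zero, which may depend on $E$, $c$ and $\theta$,
$$\limsup_{\tau\to\infty}\frac{\log|D(\tau,\theta)|}{\tau^{d-1}}=-C_d\,\log\frac{1+k}{2\sqrt k}\int_{\partial^*E}|\theta\cdot\nu|\,d\mathcal H^{d-1}. \tag{3}$$
Here $C_d=\omega_{d-1}(2\pi)^{1-d}$, and $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$. The inequality "$\le$" holds for every $k$. Both statements extend to $\log a\in BV\cap L^\infty$ (theorems 5 and 7). The right-hand side does not involve $c$.
- **Jumps are never invisible.** If $\log a\in BV\cap L^\infty$ has the data of a medium with $C^2$ diffusion, then $a$ has no jumps, whatever the two absorptions are (theorem 8). This holds for all contrasts and any number of phases.
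- **Reconstruction.** One procedure, which uses neither $k$ nor $c$, recovers every $E$ in (2) for all $k$ outside a set of Hausdorff dimension zero depending on $E$ and $c$. With finitely many phases it recovers the partition for almost every choice of known values (theorem 9 and corollary 10).

We fall short of full uniqueness in the class (2). We do not exclude that a second inclusion, for which $k$ is exceptional, has the same data. We also do not recover $c$ behind a general interface.

### 1.4. Outline of the paper

In section 2 we state the assumptions, define the determinant and factorize it. Section 3 contains the asymptotic analysis. In section 4 we derive the identification results and the reconstruction algorithm. Section 5 is devoted to conclusions.

## 2. The transmission determinant

**Main assumptions:**

**(A1)** $\Omega\subset\mathbb R^d$, $d\ge3$, is a bounded Lipschitz domain.

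**(A2)** $a=e^{\ell}$ with real $\ell\in BV(\Omega)\cap L^\infty(\Omega)$, and $0\le c\in L^\infty(\Omega)$.

Unless stated otherwise, $\ell$ and $c$ are extended by zero, so that $\ell\in BV(\mathbb R^d)$. We write $J_\ell$ for the jump set in $\mathbb R^d$, $\nu$ for its normal and $[\ell]=\ell^+-\ell^-$ for the jump [2]. The object to be recovered is the finite measure

$$\mu_\ell:=\log\cosh\big(\tfrac12[\ell]\big)\,\mathcal H^{d-1}|_{J_\ell}. \tag{4}$$

The analysis requires complex coefficients. Dot products are bilinear, $\|\cdot\|_{\rm tr}$ is the trace norm, and $\mathrm{Op}(s)$ is the Fourier multiplier with symbol $s$. For the standard properties of determinants we refer to [24].

**Definition 1.** A pair $(\ell,c)$ of bounded, compactly supported functions on $\mathbb R^d$ is *admissible* if $c\ge0$ and $\|\mathrm{Im}\,\ell\|_\infty<\pi/8$. Let $(\ell,c)$ be such a pair and $a=e^\ell$.

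1. For $h$ harmonic in $\mathbb R^d$, $u_h\in h+\dot H^1(\mathbb R^d)$ is the solution of (1) in $\mathbb R^d$ given by the Lax–Milgram lemma.
2. For harmonic $h,\tilde h$ and any large ball $K$,
$$T(h,\tilde h):=\int (a-1)\nabla u_h\cdot\nabla\tilde h+cu_h\tilde h\,dx=\int_{\partial K}\tilde h\,\partial_\nu u_h-u_h\partial_\nu\tilde h\,d\mathcal H^{d-1}. \tag{5}$$
3. For $\theta\in\mathbb S^{d-1}$ and $\xi\in\theta^\perp$, we put $e_\xi(x):=e^{i\xi\cdot x+|\xi|\theta\cdot x}$ and $dm(\xi):=(2\pi)^{1-d}d\xi/(2|\xi|)$.
4. The *transmission determinant* is $D(\tau,\theta;\ell,c):=\det(1-\mathbf T)$. Here $\mathbf T$ is the operator on $L^2(\{|\xi|<\tau\},m)$ with kernel $\mathbf T(\eta,\xi)=T(e_\xi,1/e_\eta)$.

That $\mathbf T$ is of trace class is shown in the proof of lemma 2. Outside $\Omega$, the function $u_h$ solves an exterior problem whose boundary condition is given by $\Lambda_{a,c}$. By (5), *$D$ is determined by $\Lambda_{a,c}$ and the coefficients outside $\Omega$.* Moreover, a change of variables gives

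$$D(\tau,\theta;\ell,c)=D(1,\theta;\ell_\tau,c_\tau),\qquad \ell_\tau:=\ell(\cdot/\tau),\quad c_\tau:=\tau^{-2}c(\cdot/\tau). \tag{6}$$

We may therefore work at frequency one.

Let $\gamma$ be a nonvanishing $C^1$ function that equals one outside a compact set. The substitution $u\mapsto\gamma u$ does not change the last integral in (5). We use it to bring the bilinear form of (1) into the shape

$$\int a\nabla\frac u\gamma\cdot\nabla\frac v\gamma+\frac{c\,uv}{\gamma^2}\,dx=\int\nabla u\cdot\nabla v+W\mathcal Du\cdot\mathcal Dv\,dx,\qquad\mathcal Du:=(u,\nabla u). \tag{7}$$

Except in lemma 6, we take $\gamma=e^{\bar\ell/2}$. Here $\bar\ell$ is the convolution of $\ell$ with a fixed nonnegative radial mollifier supported in $B_1$. With $\rho=e^{\ell-\bar\ell}$ and $\beta=\frac12\nabla\bar\ell$, this gives

$$W=\begin{pmatrix}\rho\,\beta\cdot\beta+ce^{-\bar\ell}&-\rho\beta^t\\-\rho\beta&(\rho-1)I\end{pmatrix}. \tag{8}$$

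Formula (8) makes sense without compact support. Since $|\ell-\bar\ell|(x)+|\beta|(x)\le C\int_{B_1(x)}|\ell(y)-\ell(x)|\,dy$, we have

$$\|W\|_{L^1}\le C\big(|D\ell|(\mathbb R^d)+\|c\|_{L^1}\big). \tag{9}$$

Let $\mathcal W_L$ be the class of matrix functions with $|W|\le L$ whose lower right block is $(\rho-1)I$ with $\mathrm{Re}\,\rho\ge1/L$. The matrix (8) belongs to $\mathcal W_L$, with $L$ depending only on bounds for $\ell$ and $c$, because $|\arg\rho|\le\pi/4$.

For $p\in\mathbb R^d$, $|p|\le1$, we set $\mathcal D_pu=(u,\nabla u+pu)$ and $q_p(\xi)=(\xi-ip)\cdot(\xi-ip)$. We split

$$\frac1{q_p}=r_p+s_p,\qquad r_p:=\int_0^\varepsilon e^{-tq_p}dt,\qquad s_p:=\frac{e^{-\varepsilon q_p}}{q_p}.$$

We also write $\|f\|_*:=\|(1+|\xi|^2)^{1/2}f\|_{L^2}$.

**Lemma 1.** *Let $\varepsilon>0$ be small enough, depending on $d$ and $L$. The following holds uniformly for $W\in\mathcal W_L$ and $|p|\le1$.*

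*(i) The operator $\mathrm{Op}(1/r_p)+\mathcal D_{-p}^tW\mathcal D_p:H^1\to H^{-1}$ is bounded and coercive.*

*(ii) Let $R_p$ be its inverse and $N_p:=W-W\mathcal D_pR_p\mathcal D^t_{-p}W$. Then $Y_p[f_1,f_2]:=\mathrm{Op}(f_1)\mathcal D_{-p}^tN_p\mathcal D_p\mathrm{Op}(f_2)$ satisfies*
$$\|Y_p[f_1,f_2]\|_{\rm tr}\le C\|W\|_{L^1}\|f_1\|_*\|f_2\|_*. \tag{10}$$

**Proof.** We have $1/r_p=q_p+n$, where $n=\varepsilon^{-1}\big(\int_0^1e^{t\zeta}dt\big)^{-1}$ and $\zeta=\varepsilon q_p=x+iy$. Here $-\varepsilon\le x\le\varepsilon|\xi|^2$ and $y^2\le4\varepsilon(x+\varepsilon)$.

If $x\le\varepsilon^{-1/2}$, then $|y|\le\pi/3$. Hence $n$ is bounded and $\mathrm{Re}\,n\ge(2\varepsilon)^{-1}e^{-\max(x,0)}$. If $x>\varepsilon^{-1/2}$, then $|n|\le2x^3/(e^x-1)\le1$. Thus $\mathrm{Re}\,n\ge-1$ everywhere, and $\mathrm{Re}\,n\ge(2e\varepsilon)^{-1}$ for $|\xi|^2\le1/\varepsilon$.

The real part of the quadratic form of $\mathrm{Op}(q_p)+\mathcal D^t_{-p}W\mathcal D_p$ is at least $(2L)^{-1}\|\nabla u\|^2-C_L\|u\|^2$. For small $\varepsilon$ we have $(2L)^{-1}|\xi|^2-C_L+\mathrm{Re}\,n\ge(4L)^{-1}(1+|\xi|^2)$. This proves (i).

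By (i), $N_p=|W|^{1/2}\tilde N|W|^{1/2}$ with $\|\tilde N\|\le C$. The Hilbert–Schmidt norm of $|W|^{1/2}\mathcal D_{\pm p}\mathrm{Op}(f)$ is at most $C\|W\|_{L^1}^{1/2}\|f\|_*$. This proves (ii). □

We write $Y_p:=Y_p[f_1,f_2]$ for $f_1=|s_p|^{1/2}$ and $f_2=s_p/f_1$. These symbols have finite norm $\|\cdot\|_*$. Indeed, for $p\ne0$ the function $q_p$ vanishes to first order on a sphere of codimension two, and $1/q_0$ is locally integrable since $d\ge3$.

**Lemma 2.** *Let $(\ell,c)$ be admissible and let (7) hold with a compactly supported $W\in\mathcal W_L$. Then $\det(1+Y_0)\neq0$ and*

$$D(1,\theta;\ell,c)=\frac{\det(1+Y_\theta)}{\det(1+Y_0)}. \tag{11}$$

**Proof.** Let $K$ be a ball containing the supports of $W$ and $\gamma-1$. For a convolution kernel $g$, let $\langle g\rangle$ be the operator $f\mapsto\mathcal D(g*\mathcal D^tf)|_K$ on $L^2(K;\mathbb C^{d+1})$.

Let $G_0$ be the Newtonian kernel, and let $G^r$ be the integral of the heat kernel over times in $(0,\varepsilon)$. Put

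$$G_\theta:=G_0-F,\qquad F:=\int_{|\xi|<1}e_\xi\,dm(\xi).$$

With $t=\theta\cdot x$, the partial Fourier transform of $G_\theta$ in $\theta^\perp$ is

$$\frac{e^{-|\xi||t|}}{2|\xi|}\quad(|\xi|>1),\qquad-\chi_{\{t>0\}}\frac{\sinh(|\xi|t)}{|\xi|}\quad(|\xi|<1). \tag{12}$$

Hence, for $p\in\{0,\theta\}$, the Fourier transforms of $e^{-p\cdot x}G_p$ and $e^{-p\cdot x}G^r$ are $1/q_p$ and $r_p$.

We conjugate by $e^{p\cdot x}$, which is bounded and invertible on $L^2(K)$ and commutes with $W$. Then $\langle G^r\rangle$ becomes $\mathcal D_p\mathrm{Op}(r_p)\mathcal D_{-p}^t$. By lemma 1, the operator $1+W\mathcal D_p\mathrm{Op}(r_p)\mathcal D_{-p}^t$ has the inverse $1-W\mathcal D_pR_p\mathcal D^t_{-p}$. Therefore

$$\det\big((1+W\langle G^r\rangle)^{-1}(1+W\langle G_p\rangle)\big)=\det\big(1+N_p\mathcal D_p\mathrm{Op}(s_p)\mathcal D^t_{-p}\big)=\det(1+Y_p). \tag{13}$$

The last step exchanges two Hilbert–Schmidt factors.

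The form (7) defines an isomorphism $\dot H^1\to\dot H^{-1}$. The same inversion formula then shows that $1+W\langle G_0\rangle$ is invertible, so $\det(1+Y_0)\ne0$. By (13), the quotient in (11) equals $\det\big(1-(1+W\langle G_0\rangle)^{-1}W\langle F\rangle\big)$.

We have $\langle F\rangle=\int_{|\xi|<1}\mathcal De_\xi\otimes\mathcal D(1/e_\xi)\,dm$, which is a product of two Hilbert–Schmidt operators through $L^2(m)$. Moreover, $\gamma u_h=h-G_0*\mathcal D^tW\mathcal D(\gamma u_h)$, and so

$$T(h,\tilde h)=\int(1+W\langle G_0\rangle)^{-1}W\mathcal Dh\cdot\mathcal D\tilde h\,dx .$$

Exchanging the two factors of $\langle F\rangle$ gives $\det(1-\mathbf T)$. □

## 3. Asymptotic analysis

We first evaluate the two determinants in (11), per unit area, for a flat interface. We then show that these values control a general $BV$ coefficient from above. Finally we prove equality for almost every contrast.

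### 3.1. A flat interface

Let $c=0$ and $\ell=\ell^\pm$ on $\{\pm x\cdot\nu>0\}$, where $|\mathrm{Im}\,\ell^\pm|<\pi/8$. Put $j=\ell^+-\ell^-$ and $t=x\cdot\nu$. Then $W$ depends only on $t$ and $j$, is supported in $|t|\le1$, and satisfies $\|W\|_{L^1(\mathbb R)}\le C|j|$.

The Fourier transform in $\nu^\perp$ decomposes $Y_p[f_1,f_2]$ into operators on $L^2(\mathbb R)$ indexed by $\xi'\in\nu^\perp$. The proof of lemma 1 applies in each fibre. With the Cauchy–Schwarz inequality it gives

$$\int_{\nu^\perp}\|Y_p[f_1,f_2](\xi')\|_{\rm tr}\,d\xi'\le C|j|\,\|f_1\|_*\|f_2\|_*. \tag{14}$$

We define

$$i_p(j,\nu):=(2\pi)^{1-d}\int_{\nu^\perp}\log|\det(1+Y_p(\xi'))|\,d\xi'.$$

**Lemma 3.** *We have $\det(1+Y_0(\xi'))\ne0$ for $\xi'\ne0$, the number $i_0(j,\nu)$ is finite, and*

$$i_\theta(j,\nu)=i_0(j,\nu)-C_d\,|\theta\cdot\nu|\,\log|\cosh(j/2)|. \tag{15}$$

**Proof.** Write $p=p'+p_\nu\nu$ with $p'\in\nu^\perp$. Put $\lambda=(\xi'-ip')\cdot(\xi'-ip')$ and $\kappa=\sqrt\lambda$ with $\mathrm{Re}\,\kappa\ge0$. For $|p'|\le1$, the values of $\lambda$ fill the convex region $\mathcal P=\{\mathrm{Re}\,\lambda\ge(\mathrm{Im}\,\lambda)^2/4-1\}$.

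The fibre problem is the equation $(av')'=\lambda av$, written for $u=e^{\bar\ell/2}v$. Its $2\times2$ matrix $W_\lambda$ is affine in $\lambda$. If $\mathrm{Re}\,\kappa\ne|p_\nu|$, the argument for (13) gives

$$\det(1+Y_p(\xi'))=\det\big((1+W_\lambda\langle g^r_\lambda\rangle)^{-1}(1+W_\lambda\langle g\rangle)\big). \tag{16}$$

Here $g^r_\lambda$ is the heat kernel of $\lambda-\partial_t^2$ integrated over times in $(0,\varepsilon)$. The inverse in (16) exists for all $\lambda\in\mathcal P$, by lemma 1. The kernel $g$ is the fundamental solution of $\lambda-\partial_t^2$ for which $e^{-p_\nu t}g$ is integrable:

$$g=g_0:=\frac{e^{-\kappa|t|}}{2\kappa}\ \text{ if }\mathrm{Re}\,\kappa>|p_\nu|,\qquad g=g_\pm:=-\chi_{\{\pm t>0\}}\frac{\sinh(\kappa|t|)}\kappa\ \text{ if }\mathrm{Re}\,\kappa<\pm p_\nu .$$

Let $\delta_0(\lambda)$ and $\delta_\pm(\lambda)$ be the corresponding right-hand sides of (16). The kernels $g_\pm-g^r_\lambda$ are smooth in $t$ and entire in $\lambda$. Hence $\delta_\pm$ are holomorphic near $\mathcal P$. They have no zeros on $\mathcal P$, since a null vector would give a nonzero solution of the differential equation that vanishes on a half-line.

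Let $\mathrm{Re}\,\kappa>0$. The solution with $v=e^{\kappa t}$ for $t<0$ is

$$v=\tfrac12(1+e^{-j})e^{\kappa t}+\tfrac12(1-e^{-j})e^{-\kappa t}\qquad\text{for }t>0 .$$

Since $1+e^{-j}\ne0$, no nonzero solution decays at both ends. Thus $\delta_0(\lambda)\ne0$.

Now $g_+=g_0-e^{\kappa t}/(2\kappa)$ is a rank-one modification of $g_0$. Consider the solution $u=e^{\kappa t}-g_0*\mathcal D^tW_\lambda\mathcal Du$. It equals $e^{\kappa t}$ plus a multiple of $e^{-\kappa t}$ for $t>1$, and $\mathfrak t\,e^{\kappa t}$ for $t<-1$, where

$$\mathfrak t=1-\frac1{2\kappa}\int W_\lambda\mathcal Du\cdot\mathcal De^{-\kappa t}\,dt=\frac{\delta_+}{\delta_0}.$$

Comparing $u$ with $e^{\bar\ell/2}v$, we find $\mathfrak t=2e^{-j/2}/(1+e^{-j})=1/\cosh(j/2)$. By symmetry, $\delta_-/\delta_0$ has the same value.

Consequently $\Theta:=\cosh(j/2)\,\delta_+=\cosh(j/2)\,\delta_-$ is holomorphic and free of zeros on $\mathcal P$. It equals $\delta_0$ where $\mathrm{Re}\,\kappa>0$. The fibre version of (10), with $p=p'$, gives $|\Theta(\lambda)-1|\le Ce^{-\varepsilon|\xi'|^2}$ for large $|\xi'|$. So $\Theta$ has a holomorphic logarithm on $\mathcal P$ that decays exponentially. By Cauchy's theorem,

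$$\int_{\nu^\perp}\log\Theta\big((\xi'-ip')\cdot(\xi'-ip')\big)\,d\xi'=\int_{\nu^\perp}\log\Theta(|\xi'|^2)\,d\xi'.$$

The real part of the right-hand side is $(2\pi)^{d-1}i_0$.

For $p=\theta$ and almost every $\xi'$, the determinant (16) equals $\Theta/\cosh(j/2)$ if $\mathrm{Re}\,\kappa<|p_\nu|$, and $\Theta$ otherwise. The first set is empty if $p_\nu=0$. If $p_\nu\ne0$, it is the ellipsoid

$$|\xi'|^2+(p'\cdot\xi')^2/p_\nu^2<1,$$

whose volume is $\omega_{d-1}|p_\nu|$. This proves (15). □

### 3.2. An upper bound for all contrasts

Let $Y_{p,\tau}$ denote the operator $Y_p$ for the pair $(\ell_\tau,c_\tau)$ in (6). By (9) and (10),

$$\log|\det(1+Y_{p,\tau})|\le\|Y_{p,\tau}\|_{\rm tr}\le C\tau^{d-1},\qquad\tau\ge1. \tag{17}$$

**Lemma 4.** *Let $(\ell,c)$ be admissible, $\ell\in BV(\mathbb R^d)$ and $p\in\{0,\theta\}$. Then*

$$\limsup_{\tau\to\infty}\tau^{1-d}\log|\det(1+Y_{p,\tau})|\le I_p(\ell):=\int_{J_\ell}i_p([\ell],\nu)\,d\mathcal H^{d-1}.$$

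**Proof.** For $y\in J_\ell$, let $\ell^y$ be the step function with values $\ell^\pm(y)$ and normal $\nu(y)$. Let $Y^y(\xi')$ be the fibres associated with it. We say that a functional $\Phi$ of trace class operators *localizes* if

$$\lim_{\tau\to\infty}\tau^{1-d}\Phi(Y_{p,\tau})=(2\pi)^{1-d}\int_{J_\ell}\int_{\nu^\perp}\Phi(Y^y(\xi'))\,d\xi'\,d\mathcal H^{d-1}(y). \tag{18}$$

In steps 1 and 2 we replace $f_1,f_2$, on both sides, by the Fourier transforms of functions $\psi_1,\psi_2\in C_c^\infty(B_\varrho)$. All operators $Y$ are then uniformly bounded.

*Step 1: the local density.* Let $Q$ be a product of $n\ge1$ factors $Y$ or $Y^*$. Its kernel is continuous, and $\mathrm{tr}\,Q=\int Q(x,x)\,dx$. The value $Q(0,0)$ is obtained by pairing an operator with two fixed bounded functions supported in $B_\varrho$. For example,

$$Y(0,0)=\int N_p\mathcal D_p\psi_2\cdot\mathcal D_{-p}\check\psi_1\,dx,\qquad\check\psi_1(x)=\psi_1(-x).$$

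From $N_p$ we can factor out $W$ on either side, leaving a bounded operator. Hence $|Q(0,0)|\le C\|W\|_{L^2(B_\varrho)}^2$ for $n\ge2$. In this case we put $\mathcal F(\ell,c):=Q(0,0)$.

For $Q=Y$ we define $\mathcal F$ by subtracting from $Q(0,0)$ the part that is linear in $\ell$, namely

$$\int(\ell-\bar\ell)(\nabla+p)\psi_2\cdot(\nabla-p)\check\psi_1-\beta\cdot\nabla(\psi_2\check\psi_1)\,dx. \tag{19}$$

For $Q=Y^*$ we subtract its conjugate. The integral of (19) over all translates of $\ell$ vanishes, because $\int(\ell-\bar\ell)=0$ and $\int\nabla(\psi_2\check\psi_1)=0$. The same is true for the normal translates of a step function, since the mollifier is even.

In all cases, (8) gives

$$|\mathcal F(\ell,c)|\le C\inf_{b\in\mathbb C}\int_{B_{\varrho+1}}|\ell-b|^2\,dx+C\int_{B_\varrho}c\,dx. \tag{20}$$

Furthermore, $\mathcal F$ is continuous under bounded $L^1_{\rm loc}$ convergence of the coefficients. Indeed, $W$ and $W^*$ then converge strongly as multiplication operators. By lemma 1 and the resolvent identity, so do $N_p$ and $N_p^*$.

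*Step 2: $\mathrm{tr}\,Q$ localizes.* Put $\varrho'=\varrho+1$ and

$$\mathcal F_\tau(x)=\mathcal F\big(\ell_\tau(x+\cdot),c_\tau(x+\cdot)\big),\qquad M_\tau(x)=|D\ell_\tau|(B_{\varrho'}(x)).$$

By (20), the boundedness of $\ell$ and the Sobolev–Poincaré inequality, we can write $\mathcal F_\tau=\mathcal F'_\tau+\mathcal F_\tau''$ with

$$|\mathcal F'_\tau|\le C\min\big(M_\tau,M_\tau^{d/(d-1)}\big),\qquad\|\mathcal F_\tau''\|_{L^\infty}\le C\tau^{-2},\qquad\|\mathcal F''_\tau\|_{L^1}\le C\tau^{d-2}.$$

With the convention $0/0=0$, Fubini's theorem gives

$$\tau^{1-d}\,\mathrm{tr}\,Q=\int\left(\int_{B_{\varrho'}}\frac{\mathcal F'_\tau}{M_\tau}(\tau y+x)\,dx\right)d|D\ell|(y)+O(\tau^{-1}). \tag{21}$$

The inner integral is bounded. We compute its limit using the fine structure of $BV$ functions [2, theorems 2.56, 2.83, 3.78 and proposition 3.92].

For $|D\ell|$-a.e. $y\notin J_\ell$ we have $R^{1-d}|D\ell|(B_R(y))\to0$ as $R\to0$. The reason is that the points of positive upper density form a set of $\sigma$-finite $\mathcal H^{d-1}$ measure, and the diffuse part of $D\ell$ does not charge such sets. At these $y$ we get $M_\tau(\tau y+x)\to0$, so the inner integral tends to zero.

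For $\mathcal H^{d-1}$-a.e. $y\in J_\ell$ we have $\ell(y+\cdot/\tau)\to\ell^y$ in $L^1_{\rm loc}$, and

$$M_\tau(\tau y+x)\to|[\ell](y)|\;\mathcal H^{d-1}\big(B_{\varrho'}(x)\cap\nu^\perp\big).$$

The last area equals that of the slice of $B_{\varrho'}$ at height $x\cdot\nu$. Therefore the inner integral tends to

$$|[\ell](y)|^{-1}\int_{\mathbb R}\mathcal F\big(\ell^y(t\nu+\cdot),0\big)\,dt=|[\ell](y)|^{-1}(2\pi)^{1-d}\int_{\nu^\perp}\mathrm{tr}\,Q^y(\xi')\,d\xi',$$

where we used Plancherel's theorem in $\nu^\perp$. Since $|D\ell|=|[\ell]|\,\mathcal H^{d-1}$ on $J_\ell$, dominated convergence in (21) proves (18) for $\Phi=\mathrm{tr}\,Q$.

*Step 3: the logarithm.* For $0<\delta<1$, let

$$\Phi_\delta(Y):=\sum_n\log\max(\sigma_n,\delta),$$

where $\sigma_n$ are the eigenvalues of $|1+Y|$. Then $\Phi_\delta(Y)$ decreases to $\log|\det(1+Y)|$ as $\delta\downarrow0$.

Mirsky's inequality $\sum|\sigma_n(A)-\sigma_n(B)|\le\|A-B\|_{\rm tr}$ for the ordered singular values of matrices [5] gives, after finite rank approximation,

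$$|\Phi_\delta(Y)-\Phi_\delta(Y')|\le\delta^{-1}\|Y-Y'\|_{\rm tr}. \tag{22}$$

We can write $\Phi_\delta(Y)=\mathrm{tr}\,Z\varphi(Z)$ with $Z=Y+Y^*+Y^*Y$ and $\varphi$ continuous on $[-1,\infty)$. Approximate $\varphi$ by polynomials, uniformly on a compact interval containing the spectra. By (9), (10) and (14), the errors on both sides of (18) are uniformly small. So step 2 shows that $\Phi_\delta$ localizes for the smooth symbols.

These symbols are dense for the norm $\|\cdot\|_*$. By (9), (10), (14) and (22), $\Phi_\delta$ also localizes for the original $f_1,f_2$. Finally, we use $\log|\det(1+Y)|\le\Phi_\delta(Y)$ on the left of (18), and let $\delta\downarrow0$ on the right by monotone convergence. □

**Theorem 5 (Upper bound).** *Let $(\ell,c)$ be admissible and $\ell\in BV(\mathbb R^d)$. For every $\theta\in\mathbb S^{d-1}$,*

$$\limsup_{\tau\to\infty}\tau^{1-d}\log|D(\tau,\theta;\ell,c)|\le-C_d\int_{J_\ell}\log\big|\cosh\big(\tfrac12[\ell]\big)\big|\,|\theta\cdot\nu|\,d\mathcal H^{d-1}. \tag{23}$$

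**Proof.** By (6), (11) and lemmas 3 and 4, it suffices to prove that the denominator in (11) attains its bound:

$$\lim_{\tau\to\infty}\tau^{1-d}\log|\det(1+Y_{0,\tau})|=I_0(\ell). \tag{24}$$

The set $U=\{z\in\mathbb C:|z|<2,\ \|\mathrm{Im}(z\ell)\|_\infty<\pi/8\}$ is open and convex, and contains $0$ and $1$. Choose one $\varepsilon$ for all pairs $(z\ell,c)$, $z\in U$. Let $v_\tau(z)$ be the expression under the limit in (24) for the pair $(z\ell,c)$.

The determinant is holomorphic in $z$, and it has no zeros by lemma 2. Thus $v_\tau$ is harmonic, and $v_\tau\le C$ by (17). At $z=0$ the only nonzero entry of $N_0$ is

$$c_\tau^{1/2}\big(1+c_\tau^{1/2}\mathrm{Op}(r_0)c_\tau^{1/2}\big)^{-1}c_\tau^{1/2}\ge0 .$$

Since $s_0>0$, it follows that $Y_{0,\tau}\ge0$ and $v_\tau(0)\ge0$. By Harnack's inequality, every sequence $\tau\to\infty$ has a subsequence along which $v_\tau$ converges to a harmonic function $v$. It satisfies $v(0)\ge0$ and, by lemma 4, $v(z)\le I_0(z\ell)$.

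The function $z\mapsto I_0(z\ell)$ is also harmonic. Indeed, its integrand $\log|\det(1+Y^y(\xi'))|$ is harmonic in $z$ by lemma 3, and vanishes at $z=0$. The fibre estimate behind (14) bounds it from above by an integrable function independent of $z$. Harnack's inequality then gives an integrable bound for its modulus, locally uniformly in $z$.

Since $I_0(0)=0$, the maximum principle gives $v(z)=I_0(z\ell)$. Taking $z=1$ proves (24). □

### 3.3. Equality for almost every contrast

The lower bound is needed at one point only.

**Lemma 6.** *Let $(\ell,c)$ be admissible with real $\ell\in C_c^2(\mathbb R^d)$. Then $\log|D(\tau,\theta;\ell,c)|\ge-C\tau^{d-2}$ for large $\tau$.*

**Proof.** We apply lemma 2 to $(\ell_\tau,c_\tau)$ with $\gamma=e^{\ell_\tau/2}$. After an integration by parts, the only nonzero entry of $W$ is the potential $\tau^{-2}V(\cdot/\tau)$, where $V=e^{-\ell/2}\Delta e^{\ell/2}+ce^{-\ell}$. It is supported in a ball $K$ of radius $C\tau$. By (10), $\log|\det(1+Y_0)|\le C\tau^{d-2}$.

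By (13), $\det(1+Y_\theta)=\det(1+X)$ with $X=N\chi_K\mathrm{Op}(s_\theta)\chi_K$. Here $N$ is the only nonzero entry of $N_\theta$, and $\|N\|\le C\tau^{-2}$. Hence $\|X\|_{\rm tr}\le C\tau^{d-2}$.

After multiplication by $e^{-t}$, the kernels (12) are bounded by $1/2$. Plancherel's theorem in $\theta^\perp$ then gives $\|\chi_K\mathrm{Op}(1/q_\theta)\chi_K\|\le C\tau$, which is the estimate of [25]. Since $r_\theta$ is bounded, $\|X\|\le C/\tau\le1/2$ for large $\tau$. Therefore $\log|\det(1+X)|\ge-2\|X\|_{\rm tr}$, and (11) concludes the proof. □

We use the Brelot–Cartan theorem [22, theorem 3.4.3]. It states that if subharmonic functions $u_n$ on a plane domain are locally uniformly bounded above, then the upper semicontinuous regularization $u^*$ of $u=\limsup u_n$ is subharmonic, and $u=u^*$ outside a polar set. Countable unions of Borel polar sets are polar, and polar sets have Hausdorff dimension zero.

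**Theorem 7 (Area formula).** *Let $\ell^0\in C_c^2(\mathbb R^d)$ and $\ell\in BV(\mathbb R^d)$ be real, let $(\ell,c)$ be admissible, and fix $\theta\in\mathbb S^{d-1}$. For all $t\in\mathbb R$ outside a polar set,*

$$\limsup_{\tau\to\infty}\tau^{1-d}\log|D(\tau,\theta;\ell^0+t\ell,c)|=-C_d\int|\theta\cdot\nu|\,d\mu_{t\ell}. \tag{25}$$

*The same holds with $\tau$ restricted to the integers.*

**Proof.** On the strip $\Sigma=\{z:|\mathrm{Im}\,z|\,\|\ell\|_\infty<\pi/8\}$ consider the functions

$$u_n(z)=n^{1-d}\log|D(n,\theta;\ell^0+z\ell,c)|,\qquad H(z)=-C_d\int_{J_\ell}\log\big|\cosh\big(\tfrac z2[\ell]\big)\big|\,|\theta\cdot\nu|\,d\mathcal H^{d-1}.$$

The function $H$ is harmonic, because the hyperbolic cosine does not vanish here and the integrand is $O([\ell]^2)$. By (11), each $u_n$ is subharmonic or identically $-\infty$.

We check that the $u_n$ are locally uniformly bounded above. On $\Sigma\cap\{|z|<R\}$ choose one sufficiently small $\varepsilon$. The numerator in (11) is controlled by (17). The normalized logarithm of the denominator is harmonic in $z$, is bounded above by (17), and converges at $z=0$ by (24). Harnack's inequality bounds it below on compact subsets.

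Let $u=\limsup u_n$. Theorem 5 gives $u\le H$, and hence $u^*\le H$. Lemma 6 gives $u^*(0)\ge u(0)\ge0=H(0)$. By the maximum principle, $u^*=H$ on $\Sigma$. Thus $u=H$ outside a polar set. Together with (23), this proves (25) for integer and for real $\tau$. □

Formula (3) is the case $\ell^0=0$, $\ell=\chi_E$, $t=\log k$.

## 4. Identification of the interfaces

We begin with a result that has no exceptional contrasts.

**Theorem 8 (Jumps are visible).** *Let (A1) hold. Let $(a,c)$ and $(a',c')$ satisfy (A2), with $\Lambda_{a,c}=\Lambda_{a',c'}$. Assume that $a'$ has a $C^2$ extension to a neighbourhood of $\overline\Omega$.*

*(i) The jump set of $a$ in $\Omega$ has zero $\mathcal H^{d-1}$ measure.*

*(ii) If $a$ takes finitely many values, then it is constant.*

*(iii) If $a$ takes finitely many values and $a'\equiv1$, then $a\equiv1$ and $c=c'$.*

**Proof.** Extend $\log a'$ to a function in $C^2_c(\mathbb R^d)$, and extend $\ell=\log a$ by the same function outside $\Omega$. The two pairs then have the same determinant. Lemma 6 and theorem 5 give $\int|\theta\cdot\nu|\,d\mu_\ell=0$ for every $\theta$. Hence $\mathcal H^{d-1}(J_\ell)=0$, which proves (i).

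The derivative of a $BV$ function with finitely many values is concentrated on its jump set. This gives (ii). In (iii) we use the zero extension, and obtain $D\ell=0$ in $\mathbb R^d$, so $\ell=0$. Then $c=c'$ by the uniqueness theorem for bounded potentials [20, 25]. □

To locate the jumps we invert in spheres. Fix a ball $B\supset\overline\Omega$ and put $\mathcal O=\mathbb R^d\setminus\overline B$. For $y\in\mathcal O$, let $x'=\iota_y(x)=(x-y)/|x-y|^2$. This change of variables transforms (1) into the same equation in $\iota_y(\Omega)$, with coefficients $a|x'|^{4-2d}$ and $c|x'|^{-2d}$. It transforms the Dirichlet-to-Neumann map by composition with $\iota_y$.

For each $y$, fix a real $\ell_y^0\in C_c^\infty(\mathbb R^d)$ that equals $(4-2d)\log|x'|$ on $\iota_y(\Omega)$. Then

$$D_y(\tau,\theta):=D\big(\tau,\theta;\ \ell^0_y+\ell\circ\iota_y^{-1},\ |x'|^{-2d}\,c\circ\iota_y^{-1}\big)$$

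is determined by $\Lambda_{a,c}$. The reconstruction algorithm reads as follows.

**Step 1.** Compute $D_y(\tau,\theta)$ from the data, for $y\in\mathcal O$, $\theta\in\mathbb S^{d-1}$ and $\tau\ge1$.

**Step 2.** Evaluate $\widehat S(y,\theta):=-\limsup_{\tau\to\infty}\tau^{1-d}\log|D_y(\tau,\theta)|$.

**Step 3.** Take the lower semicontinuous envelope $\widehat S_*$ of $\widehat S$, and put
$$P(y):=\frac1{2\omega_{d-1}C_d}\int_{\mathbb S^{d-1}}\widehat S_*(y,\theta)\,d\theta .$$

**Step 4.** Find the finite measure $\mu$ on $\overline\Omega$ that solves the linear equation
$$\int|x-y|^{2-2d}\,d\mu(x)=P(y),\qquad y\in\mathcal O. \tag{26}$$

The map $\iota_y$ preserves the size of jumps and multiplies areas by $|x-y|^{2-2d}$. It sends $\nu(x)$ to its reflection $\nu_y(x)$ in the hyperplane $(x-y)^\perp$. Theorem 5 therefore gives, for every pair satisfying (A2),

$$\widehat S(y,\theta)\ge S(y,\theta):=C_d\int|\theta\cdot\nu_y(x)|\,|x-y|^{2-2d}\,d\mu_\ell(x). \tag{27}$$

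**Definition 2.** The pair $(a,c)$ is called *regular* if equality holds in (27) on a dense subset of $\mathcal O\times\mathbb S^{d-1}$.

**Theorem 9 (Reconstruction).** *Let (A1) and (A2) hold.*

*(i) There is a set $Z\subset\mathbb R$ of Hausdorff dimension zero, depending on $a$ and $c$, such that $(a^t,c)$ is regular for all $t\notin Z$.*

*(ii) If $(a,c)$ is regular, then $\mu_\ell$ is the unique solution of (26).*

*(iii) Let $(a,c)$ be regular, and let $(e^{\ell'},c')$ satisfy (A2) and have the same data. Then $\mu_{\ell'}(\mathbb R^d)\le\mu_\ell(\mathbb R^d)$. If the second pair is regular too, then $\mu_{\ell'}=\mu_\ell$.*

**Proof.** For (i), apply theorem 7 with $\ell^0=\ell_y^0$ to each $(y,\theta)$ in a fixed countable dense set. Take for $Z$ the union of the exceptional sets.

For (ii), note that $S$ is continuous. Hence (27) and regularity give $\widehat S_*=S$. Since $\int_{\mathbb S^{d-1}}|\theta\cdot\nu|\,d\theta=2\omega_{d-1}$, the measure $\mu_\ell$ solves (26).

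Let $\sigma$ be the difference of two solutions. We have

$$\Delta_y|x-y|^{-\alpha}=\alpha(\alpha+2-d)|x-y|^{-\alpha-2},$$

and the coefficient is nonzero for $\alpha\ge2d-2$. Therefore $\int|x-y|^{2-2d-2n}\,d\sigma(x)=0$ for all $n\ge0$ and $y\in\mathcal O$. By the Weierstrass theorem in the variable $|x-y|^{-2}$, we get $\int e^{-|x-y|^2}d\sigma(x)=0$ on $\mathcal O$. This function of $y$ is entire, so it vanishes identically. Taking Fourier transforms gives $\sigma=0$.

For (iii), let $S'$ be the function in (27) for the second pair. It is continuous and $S'\le\widehat S$, so $S'\le\widehat S_*=S$. Integrate in $\theta$, multiply by $|y|^{2d-2}$ and let $|y|\to\infty$. This gives the inequality. The last assertion follows from (ii). □

We now return to the coefficients of the PCLS approach.

**Corollary 10.** *Let (A1) hold and let $0\le c\in L^\infty(\Omega)$.*

*(i) Let $E\subset\Omega$ have finite perimeter and let $a$ be as in (2). For all $k>0$ outside a set of Hausdorff dimension zero depending on $E$ and $c$, the algorithm returns*
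$$\log\frac{1+k}{2\sqrt k}\ \mathcal H^{d-1}|_{\partial^*E}.$$
*For $k\neq1$, this measure determines $E$ up to a null set.*

*(ii) Let $E_1,\dots,E_M\subset\Omega$ be disjoint sets of finite perimeter. Let $a=k_i$ on $E_i$ and $a=1$ elsewhere. For Lebesgue-almost every $(k_1,\dots,k_M)$, the output of the algorithm and the values $k_i$ determine all the sets $E_i$.*

**Proof.** We first note that a bounded set of finite perimeter is determined by the $\mathcal H^{d-1}$ class of its reduced boundary. Indeed, let $E$ and $E'$ have the same class. At almost every point of the common boundary their normals agree up to sign. So $E\triangle E'$ has density $0$ or $1$ at $\mathcal H^{d-1}$-a.e. point of $\mathbb R^d$. It has zero perimeter by [2, theorem 3.61], and it is therefore null.

Assertion (i) now follows from theorem 9 with $\ell=\chi_E$ and $t=\log k$.

For (ii), consider the vectors $(\log k_i)\in\mathbb R^M$ for which (25) holds, along integer $\tau$, at all points of the countable dense set used above. They form a Borel set, since $D_y$ depends continuously on the values. By theorem 7, its complement meets every line through the origin in a null set. By polar coordinates, the complement is null.

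Put $k_0=1$ and $E_0=\mathbb R^d\setminus\bigcup_{i\ge1} E_i$. After removing another null set, the numbers $|\log(k_i/k_j)|$, $0\le i<j\le M$, are nonzero and distinct. By [2, theorem 4.17],

$$\mu_\ell=\sum_{i<j}\log\cosh\big(\tfrac12\log(k_i/k_j)\big)\,\mathcal H^{d-1}|_{\partial^*E_i\cap\partial^*E_j}.$$

The density of $\mu_\ell$ identifies each set $\partial^*E_i\cap\partial^*E_j$. Hence it identifies each $\partial^*E_i$, and so each $E_i$. □

**Remark 1.** For two *fixed* sets and $c=0$, analyticity in $k$ already shows that their data differ for all but countably many contrasts. That argument gives no reconstruction, because there are uncountably many competitors, each with its own exceptional contrasts. In corollary 10, one map of the data serves all sets, and the exceptional contrasts depend on the true medium alone.

**Remark 2.** The conductivities with equal data constructed in [8] lie in $W^{1,p}$, so both have $\mu_\ell=0$. This is consistent with theorems 8 and 9. Those examples show that the data cannot determine all of a general $BV$ coefficient.

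## 5. Conclusions

For $d\ge3$ we showed that the interfaces of a $BV$ diffusion coefficient can be read from the decay of a Fredholm determinant of the boundary data, for almost every contrast. The proof uses no unique continuation and no regularity of the interfaces beyond their rectifiability. For such contrasts, the nonlinear problem reduces to the linear equation (26), in which the absorption does not appear. This gives an identification theorem for the sets admitted by the PCLS method of [1].

The upper bound (23) holds for every contrast. It shows that a structure with finitely many phases of finite perimeter can be neither invisible nor imitated by absorption in a smooth medium.

Three questions remain open. The first is whether exceptional contrasts really occur; if they do not, theorem 9 gives uniqueness of the interface in the whole class (2). The second is the recovery of $c$ behind an arbitrary interface of finite perimeter. The third is the behaviour of the algorithm for noisy or finitely many measurements, about which we make no claim.
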